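# Limits on Compressing the Two-Commodity Flow Formulation: Tight Linear and Semidefinite Bounds for Vehicle Routing with Unit Demands and Fixed Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-commodity formulation of the capacitated vehicle routing problem uses $\Theta(n^2)$ flow variables to enforce all fractional capacity inequalities on $n$ customers. We study how many of these variables a cost-independent formulation can save when semidefinite constraints are allowed. Our lower bounds concern unit demands, a fixed capacity $Q\ge 3$, and a fully loaded fleet. In this setting, the least number of auxiliary variables with which a polynomial-size formulation matches the two-commodity relaxation is $\Theta(n^2/\log n)$, for linear and semidefinite formulations alike. We then consider formulations whose auxiliary variables are affine in the customer-position indicators, such as Miller–Tucker–Zemlin loads. The largest fraction of the capacity inequalities that they can enforce in polynomial size tends to $Q(1-\cos(\pi/(Q+1)))$ as $n$ grows. One matrix inequality with no auxiliary variables attains this fraction.

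*Subject classifications:* programming, integer: extended formulations; programming, semidefinite: lower bounds; transportation: capacitated vehicle routing.

## Introduction

In the capacitated vehicle routing problem (CVRP), customers must be divided among vehicles of limited capacity and sequenced into routes of least total cost. Exact algorithms rely on relaxations that force enough vehicles into every set of customers.

Baldacci et al. (2004) obtain such a relaxation by placing two flow variables on each edge. They show that it implies the exponentially many fractional capacity and multistar inequalities, and they stress its polynomial size as an advantage. We ask whether a formulation with far fewer variables can do the same, and how much is lost if only node variables are kept.

The relevant literature falls into four groups.

(i) *Flow formulations.* Gouveia (1995) derives multistar inequalities by projecting a one-commodity model. Letchford and Salazar-González (2006) prove that the one-commodity and two-commodity models give the same bound. Both have $\Theta(n^2)$ auxiliary variables.

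(ii) *Node-based formulations.* The model of Miller et al. (1960) and its lifting by Desrochers and Laporte (1991) add only $n$ variables to the arc variables. Comparisons such as that of Padberg and Sung (1991) show the weakness of particular systems of this kind. They leave open the effect of other inequalities in the same variables.

(iii) *Semidefinite relaxations.* Cvetković et al. (1999) relax the traveling salesman problem (TSP) by an eigenvalue constraint on the Laplacian. Gutekunst and Williamson (2018) prove that a specific, stronger semidefinite relaxation has an unbounded gap. Like them, we use instances with only two locations.

(iv) *Lower bounds for arbitrary formulations.* Kaibel and Weltge (2015) prove that integer linear programs for the TSP without auxiliary variables have exponential size. This is the closest earlier result known to us. Eliminating $k$ continuous variables from $m$ inequalities leaves at most $m^{k+1}$ inequalities, so it yields $k=\Omega(n/\log m)$ for linear TSP formulations. The factorization method of Yannakakis (1991) and Gouveia et al. (2013) gives superpolynomial bounds on the size of semidefinite formulations (Lee et al. 2015, Pelleriti and Pokutta 2026). Our question is different, because a polynomial-size formulation exists and the quantity to be bounded is its number of variables.

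We prove two main results for unit demands and $n=MQ$ customers, where $M$ is the number of vehicles. The constraints of a formulation may depend on everything except the costs.

First, for $Q\ge3$, a semidefinite formulation of size $m$ that implies the fractional capacity inequalities has at least
$$\frac{M(M-1)}{64\log_2(m+1)}-M$$
auxiliary variables. For fixed $Q$ and $m\ge n^3$, up to a size exponential in $n$, a linear formulation matches this within a constant factor. In polynomial size, a logarithmic factor can therefore be saved, and no more.

Second, for fixed $Q$, a node-based formulation of polynomial size can enforce the fraction $\gamma_Q=Q(1-\cos(\pi/(Q+1)))$ of the capacity inequalities, but not $\gamma_Q+\varepsilon$ once $n$ is large. Here $\gamma_3\approx0.879$, $\gamma_{10}\approx0.405$, and $\gamma_Q\sim\pi^2/(2Q)$. The loss occurs on metric instances for which the two-commodity bound equals the optimum.

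Section 1 defines the formulations. Section 2 compresses the two-commodity model, and §3 proves that the compression is optimal. Node-based formulations are treated in §4, and §5 concludes. The proofs are collected in the Appendix.

## 1. The CVRP and Its Relaxations

**Problem Description.** Let $E$ be the edge set of the complete graph on a depot $0$ and customers $V'=\{1,\dots,n\}$. Customer $i$ has demand $q_i>0$. A *solution* consists of $M$ routes through the depot, each of demand at most $Q$, that together visit every customer once. Its vector $\xi\in\mathbb R^E$ counts the traversals of each edge.

For $S\subseteq V'$, let $\delta(S)$ be the set of edges with exactly one end in $S$. We write $q(S)$ and $\xi(\delta(S))$ for the corresponding sums. The *fractional capacity inequalities* are
$$\xi(\delta(S))\ge 2q(S)/Q\qquad\forall S\subseteq V'. \tag{1}$$
The instance with unit demands and $n=MQ$ is denoted by $I(M,Q)$, where $M,Q\ge2$. Each of its routes has exactly $Q$ customers.

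### 1.1. The Two-Commodity Relaxation

Add a copy $n+1$ of the depot, adjacent to all customers, and put $q_0=q_{n+1}=0$. The relaxation $\overline{LF4}$ of Baldacci et al. (2004), called $TC$ here, has variables $x_{ij},x_{ji}\ge0$ on each edge of the enlarged graph. Its constraints are
$$\sum_j(x_{ji}-x_{ij})=2q_i,\qquad \xi(\delta(\{i\}))=2\qquad\forall i\in V', \tag{2}$$
$$\sum_jx_{0j}=q(V'),\qquad\sum_jx_{j0}=MQ-q(V'),\qquad\sum_jx_{n+1,j}=MQ, \tag{3}$$
$$x_{ij}+x_{ji}\le Q,\qquad Qx_{ij}\ge q_j(x_{ij}+x_{ji})\qquad\text{for all adjacent }i,j. \tag{4}$$
For customers $i$ and $j$, the edge variables are given by $Q\xi_{ij}=x_{ij}+x_{ji}$ and $Q\xi_{0i}=x_{0i}+x_{i0}+x_{n+1,i}+x_{i,n+1}$. Summing the first equation of (2) over $S$ gives (1).

### 1.2. Linear and Semidefinite Formulations

A *formulation* $F$ of *size* $m$ with $k$ *auxiliary variables* consists of an affine subspace $\mathcal L\subseteq\mathbb R^E\times\mathbb R^k$ and an affine map $A$ into the real symmetric $m\times m$ matrices. We require only that
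$$P(F)=\{\xi:\ (\xi,y)\in\mathcal L\text{ and }A(\xi,y)\succeq0\text{ for some }y\}$$
contain every solution vector. The formulation is *linear* if $A$ is diagonal. Several linear, second-order cone, and semidefinite constraints can be combined as diagonal blocks. No symmetry or bound on the coefficients is assumed.

The *strength* of $F$ is
$$\gamma(F)=\inf\left\{\frac{Q\,\xi(\delta(S))}{2q(S)}:\ \xi\in P(F),\ \emptyset\ne S\subseteq V'\right\}.$$
Thus $\gamma(TC)\ge1$.

Strength has a direct meaning for costs. Place $S$ at one location at unit distance from the depot, and place the other customers at the depot. The cost of $\xi$ is then $\xi(\delta(S))$. Hence a formulation that matches the bound of $TC$ on all such metric instances has strength at least 1.

### 1.3. Node-Based Formulations

Orient each route of a solution of $I(M,Q)$. Let $p_{il}=1$ if customer $i$ is in position $l$ of its route, and $p_{il}=0$ otherwise. We call $F$ *node-based* if there is an affine map $Y$ such that $(\xi,Y(p))$ satisfies the constraints of $F$ for every oriented solution. This includes formulations without auxiliary variables and those with the loads $\sum_l l\,p_{il}$ of Miller et al. (1960).

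Our lower bounds also cover directed models that accept every orientation, without counting the arc variables as auxiliary. Set both arc variables of an edge to $\xi_{ij}/2$. The average of a solution and its reversal remains feasible, $k$ and $m$ are unchanged, and the strength cannot decrease. Reversal acts linearly on $p$, so a node-based model stays node-based.

## 2. An Aggregated Two-Commodity Formulation

We use the grouping device of Arlazarov et al. (1970). Divide the customers into $\lceil n/\ell\rceil$ groups of at most $\ell$ members. A *block* $K$ is the set of edges inside one group or between two groups, and $V_K$ is the union of the groups concerned. For a customer edge, put $u_{ij}=(Q-q_i-q_j)\xi_{ij}$.

Remove from $TC$ the flows on customer edges, together with their bounds and linking equations. Introduce a variable $r_{K,i}$ for each block $K$ and each $i\in V_K$. Impose $0\le\xi_{ij}\le1$, $u_{ij}\ge0$, and
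$$\sum_{i\in X}r_{K,i}\ \ge\sum_{e\in K:\ e\subseteq X}u_e\qquad\forall X\subseteq V_K,\quad\text{with equality for }X=V_K. \tag{5}$$
Finally, in (2) replace $\sum_{j\in V'}(x_{ji}-x_{ij})$ by
$$\sum_{j\in V'\setminus\{i\}}(Q-2q_j)\xi_{ij}-2\sum_{K:\ i\in V_K}r_{K,i}. \tag{6}$$
Call the result $TC_\ell$.

**Theorem 1.** *For arbitrary demands and $1\le\ell\le n$, we have $P(TC_\ell)=P(TC)$. The linear formulation $TC_\ell$ has size $O(n^24^\ell)$ and at most $n\lceil n/\ell\rceil+4n$ auxiliary variables.*

Proof. See the Appendix. □

## 3. A Lower Bound on the Number of Auxiliary Variables

Two full routes can exchange customers in two opposite ways that, on average, use the same edges between them. The two exchanges have different slack in (1). We show that a formulation needs many independent directions to distinguish them for all pairs of routes.

The core of the argument is algebraic. A set *splits* a pair if it contains exactly one of its elements.

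**Lemma 1.** *Let $v_T\in\mathbb R^m$ be given for each $T\subseteq\{1,\dots,M\}$, and let $D_e$ be a symmetric $m\times m$ matrix for each pair $e\subseteq\{1,\dots,M\}$. Suppose that*
$$D_ev_T=0\ \text{ if $T$ does not split }e,\qquad v_T^\top D_ev_T\ne0\ \text{ if $T$ splits }e. \tag{7}$$
*Then the matrices $D_e$ span a space of dimension at least $M(M-1)/(64\log_2(m+1))$.*

Proof. See the Appendix. □

**Theorem 2.** *Let $Q\ge3$. If a formulation of $I(M,Q)$ has size $m$, $k$ auxiliary variables, and strength at least 1, then*
$$k\ \ge\ \frac{M(M-1)}{64\log_2(m+1)}-M.$$

Proof. See the Appendix. □

**Corollary 1.** *Fix $Q\ge3$. There is $c>0$ such that the following holds for large $n=MQ$ and $n^3\le m\le2^{cn}$. Among formulations $F$ of $I(M,Q)$ with size at most $m$ and $P(F)\subseteq P(TC)$, the least number of auxiliary variables is $\Theta(n^2/\log m)$. The same holds among linear formulations.*

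Proof. Apply Theorem 2, and Theorem 1 with $\ell=\lfloor(\log_2m)/8\rfloor$. □

## 4. The Strength of Node-Based Formulations

Theorem 2 concerns matching (1) exactly. Semidefinite constraints can enforce part of (1) with no auxiliary variables at all.

### 4.1. An Eigenvalue Relaxation

Let $L(\xi)$ be the symmetric $n\times n$ matrix defined by
$$v^\top L(\xi)v=\sum_{1\le i<j\le n}\xi_{ij}(v_i-v_j)^2+\sum_{i=1}^n\xi_{0i}v_i^2.$$
Put $\lambda_Q=2-2\cos(\pi/(Q+1))$, so that $\gamma_Q=Q\lambda_Q/2$. The next lemma adapts the constraint of Cvetković et al. (1999).

**Lemma 2.** *The inequality $L(\xi)\succeq\lambda_QI$ is a formulation of $I(M,Q)$ with strength at least $\gamma_Q$.*

Proof. See the Appendix. □

Since $\gamma_2=1$, the assumption $Q\ge3$ in Theorem 2 is necessary.

### 4.2. Optimality of the Eigenvalue Relaxation

**Theorem 3.** *For every $Q\ge2$ and $\varepsilon>0$ there is $c>0$ such that every node-based formulation of $I(M,Q)$ whose size satisfies $\log(2m)\le cn^{1/5}$ has strength at most $\gamma_Q+\varepsilon$. More precisely, its bound is at most $\gamma_Q+\varepsilon$ times the optimum on a two-location instance for which the bound of $TC$ equals the optimum.*

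The proof rests on two lemmas. Substitute $\xi_{0i}=p_{i1}+p_{iQ}$, and let $z$ collect $p$ and the customer-edge variables. Every oriented solution satisfies
$$\sum_lp_{il}=1,\qquad\sum_ip_{il}=M,\qquad p_{i1}+p_{iQ}+\sum_{j\in V'\setminus\{i\}}\xi_{ij}=2. \tag{8}$$
Let $\bar z$ be the average of all oriented solutions.

By subtracting multiples of (8), first of the last family and then of the other two, any affine function can be put in the *normal form*
$$f(z)=f_0+\sum_ef_e\xi_e+\sum_{i,l}f_{il}p_{il},$$
where $\sum_{e\ni i}f_e=0$ for each $i$ and the array $(f_{il})$ has zero row and column sums. In this form $f_0=f(\bar z)$.

**Lemma 3.** *If $f$ is in normal form and is nonnegative at all oriented solutions, then $\sum_e|f_e|\le Cnf_0$ and $\sum_{i,l}|f_{il}|\le Cf_0$, where $C$ depends only on $Q$. In particular, (8) defines the affine hull of the oriented solutions.*

Now let $g\ge4Q$ be a multiple of $Q$, and divide the customers into $N=n/g$ groups of size $g$. Let $\Omega$ be the family of sets containing one customer from each group, with the uniform distribution. A function on $\Omega$ has *degree* at most $D$ if it is a sum of functions that each depend on at most $D$ groups.

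The next lemma gives points with a small cut that nearly satisfy every valid matrix inequality against all tests of low degree.

**Lemma 4.** *Let $n$ be a sufficiently large multiple of $gQ^g$. There are a constant $C=C(Q,g)$ and points $z^S=(\xi^S,p^S)$, $S\in\Omega$, with the following properties.*

*(a) Each $z^S$ is nonnegative and satisfies (8), and $\xi^S_e\le C/n$ on customer edges. Each coordinate has degree at most 2 in $S$.*

*(b) $\xi^S(\delta(S))\le(\lambda_Q+4Q/g)N$.*

*(c) Let $A(z)$ be an affine symmetric matrix function that is positive semidefinite at all oriented solutions and has $A(\bar z)=I$. If a vector-valued function $\psi$ on $\Omega$ has degree at most $D$, where $1\le D\le\sqrt n$, then*
$$\mathbb E_S\big[\psi(S)^\top A(z^S)\psi(S)\big]\ \ge\ -\,C\,D^{5/2}n^{-1/2}\ \mathbb E_S\|\psi(S)\|^2.$$

Proofs of Lemmas 3 and 4 and Theorem 3. See the Appendix. □

Testing a semidefinite relaxation against low-degree squares follows Lee et al. (2015). The proof of (c) evaluates $A$ at operators instead of numbers, as in the matricial relaxations of Helton et al. (2013).

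## 5. Conclusions

For unit demands, fixed $Q\ge3$, and a full fleet, the two-commodity formulation has only a logarithmic factor more auxiliary variables than any polynomial-size formulation of equal strength needs. Semidefinite constraints do not reduce this number. If the flows are replaced by node-position variables, the best strength attainable in polynomial size tends to $\gamma_Q$.

These results are asymptotic, and we claim no computational advantage for $TC_\ell$. Theorem 2 holds for all $Q\ge3$, but we have shown it to be tight only for fixed $Q$. We do not know whether the limit $\gamma_Q$ persists for formulations with $n^{2-\varepsilon}$ arbitrary auxiliary variables.

## Appendix

**Proof of Theorem 1.** On a customer edge, write $x_{ij}=q_j\xi_{ij}+t_{ij}$. The removed constraints are equivalent to $0\le\xi_{ij}\le1$, $t_{ij},t_{ji}\ge0$, and $t_{ij}+t_{ji}=u_{ij}$. Elsewhere these flows occur only in (2), where they contribute (6) with $r_{K,i}=\sum_{j:\{i,j\}\in K}t_{ij}$.

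For given $u\ge0$ and $r$, finding $t$ within a block is a transportation problem: edge $e$ supplies $u_e$ to its two ends, and node $i$ demands $r_{K,i}$. By the supply–demand theorem (Gale 1957), it is feasible exactly when (5) holds. Hence the projections agree.

Each customer lies in $\lceil n/\ell\rceil$ sets $V_K$, and $4n$ depot flows remain. Each block contributes at most $4^\ell$ inequalities (5), and there are $O(n^2)$ others. □

**Proof of Lemma 1.** Put $\tau=\lfloor2\log_2(m+1)\rfloor$ and $\rho=1/(4\tau)$. A *$\rho$-random* subset contains each element independently with probability $\rho$.

(A) *Isolating a pair.* Fix $R\subseteq\{1,\dots,M\}$ and $e=\{i,j\}\subseteq R$ with $i<j$. Call $W\subseteq R\setminus e$ *good* for $e$ if there are $T,T'\subseteq R$ with
$$T\cap(W\cup e)=\{i\},\qquad T'\cap(W\cup e)=W\cup\{i\},\qquad v_T^\top D_ev_{T'}\ne0. \tag{9}$$
Otherwise call $W$ *bad*. We claim that a $\rho$-random $W$ is good with probability at least $1/2$.

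Suppose not. Choose $T_0,\dots,T_m$ independently and uniformly among the subsets of $R$ that contain $i$ and omit $j$. For $a<b$, the set $T_b\setminus T_a$ is a $\frac14$-random subset of $R\setminus e$. It can be coupled to contain $\tau$ independent $\rho$-random subsets, as in the usual amplification argument for thresholds (Bollobás and Thomason 1987). It therefore contains a bad set with probability at least $1-2^{-\tau}$.

Since $\binom{m+1}2<2^\tau$, some choice of $T_0,\dots,T_m$ has this property for all $a<b$. Then $v_{T_a}^\top D_ev_{T_b}=0$ whenever $a\ne b$. By (7), the matrix $(v_{T_a}^\top D_ev_{T_b})_{a,b}$ is diagonal of rank $m+1$. This is impossible because $D_e$ has order $m$.

(B) *Choosing many pairs.* Say that $e\subseteq Y$ is *isolated* in $Y\subseteq R$ if $Y\setminus e$ is good for $e$. For a $\rho$-random $Y\subseteq R$, the expected number of isolated pairs is at least
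$$\binom{|R|}2\frac{\rho^2}2=\frac{\rho(|R|-1)}4\,\mathbb E|Y|.$$
So, if $R\neq\emptyset$, some nonempty $Y$ has at least $\rho(|R|-1)|Y|/4$ isolated pairs.

Start with $R_1=\{1,\dots,M\}$. Choose such a set $Y_t\subseteq R_t$, put $R_{t+1}=R_t\setminus Y_t$, and continue until nothing remains. The total number of isolated pairs is at least
$$\frac\rho4\sum_t|Y_t|(|R_t|-1)\ \ge\ \frac\rho4\sum_{r=1}^M(r-1)=\frac{M(M-1)}{32\tau}.$$

(C) *Independence.* Suppose that a nontrivial combination $\sum c_eD_e$ over the isolated pairs is zero. Take the last $Y_t$ containing a pair $e$ with $c_e\ne0$, and take $T,T'\subseteq R_t$ from (9). Neither set meets an earlier $Y_s$, and $e$ is the only pair in $Y_t$ split by both. By (7) and symmetry, multiplying the combination by $v_T^\top$ and $v_{T'}$ leaves $c_ev_T^\top D_ev_{T'}=0$, a contradiction. □

**Proof of Theorem 2.**

(A) *Exchanges.* Divide the customers into classes $C_1,\dots,C_M$ of size $Q$. For $i\ne j$, consider the solutions in which each class other than $C_i$ and $C_j$ forms a route, and the two remaining routes have the class patterns
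$$(i,\underbrace{j,\dots,j}_{Q-2},i)\qquad\text{and}\qquad(\underbrace{i,\dots,i}_{Q-2},j,j).$$
Let $\xi^{ij}$ be their average. In these solutions:

- three edges join $C_i$ to $C_j$;
- $C_i$ has three depot edges and $Q-3$ internal edges;
- $C_j$ has one depot edge and $Q-2$ internal edges.

Averaging spreads each total uniformly. Hence
$$\xi^{ij}-\xi^{ji}=d_i-d_j, \tag{10}$$
where $d_i$ equals $2/Q$ on the depot edges of $C_i$, $-1/\binom Q2$ on its internal edges, and zero elsewhere.

For $T\subseteq\{1,\dots,M\}$, let $s_T(\xi)=\xi(\delta(\bigcup_{i\in T}C_i))-2|T|$. By hypothesis, $s_T\ge0$ on $P(F)$. The counts above give
$$s_T(\xi^{ij})=\begin{cases}4,&i\in T,\ j\notin T,\\2,&i\notin T,\ j\in T,\\0,&\text{otherwise.}\end{cases} \tag{11}$$

(B) *Dual certificates.* By convexity, each $\xi^{ij}$ has a feasible lift $z^{ij}=(\xi^{ij},y^{ij})$. Let $\mathcal H\subseteq\mathcal L$ be the affine hull of these lifts, and let $z^\circ$ be their average.

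The kernel of $A(z^\circ)$ is annihilated by every $A(z^{ij})$, and hence by $A(z)$ for all $z\in\mathcal H$. After restricting to its orthogonal complement, we may assume $A(z^\circ)\succ0$. This does not increase $m$. The complement is nonzero, since otherwise the nonconstant function $s_{\{1\}}$ would be nonnegative on all of $\mathcal H$.

The problem of minimizing $s_T$ over $\{z\in\mathcal H:A(z)\succeq0\}$ is strictly feasible and has value $\beta_T\ge0$. Semidefinite duality gives $B_T\succeq0$ with
$$s_T(z)=\beta_T+\operatorname{tr}(B_TA(z))\qquad\forall z\in\mathcal H.$$

For $e=\{i,j\}$ with $i<j$, put $D_e=A(z^{ij})-A(z^{ji})$. If $T$ does not split $e$, then (11) and positive semidefiniteness give $A(z^{ij})B_T=A(z^{ji})B_T=0$. If $T$ splits $e$, then $\operatorname{tr}(B_TD_e)=\pm2$, so the quadratic form of $D_e$ is not identically zero on the range of $B_T$. A generic vector $v_T$ in that range therefore satisfies (7) for all $e$.

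(C) *Dimension.* By (10), all differences $z^{ij}-z^{ji}$ lie in $\operatorname{span}\{d_1,\dots,d_M\}\times\mathbb R^k$. The matrices $D_e$ are their images under a linear map, so they span at most $M+k$ dimensions. Lemma 1 completes the proof. □

**Proof of Lemma 2.** For a solution, $L(\xi)$ is block diagonal. Each block is the $Q\times Q$ tridiagonal matrix with diagonal entries $2$ and adjacent entries $-1$, whose least eigenvalue is $\lambda_Q$. So all solutions are feasible. Evaluating the inequality at the indicator vector of $S$ gives $\xi(\delta(S))\ge\lambda_Q|S|$. □

**Proof of Lemma 3.** Take a uniformly random oriented solution with randomly numbered routes, and form $\lfloor M/2\rfloor$ disjoint pairs of routes. If the two routes of a pair begin with $(i,j)$ and $(i',j')$, exchanging $i$ and $i'$ preserves $p$ and changes $f$ by
$$\Delta=f_{\{i',j\}}+f_{\{i,j'\}}-f_{\{i,j\}}-f_{\{i',j'\}}.$$
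Performing all exchanges with $\Delta<0$ leaves $f$ nonnegative. Since $\mathbb E\Delta=0$ and $\mathbb Ef=f_0$, we obtain $\lfloor M/2\rfloor\,\mathbb E|\Delta|\le2f_0$. The normal form gives
$$\mathbb E[\Delta\mid i,j]=-f_{\{i,j\}}\left(1+\frac2{n-2}+\binom{n-2}2^{-1}\right).$$
Thus the average of $|f_e|$ is at most $\mathbb E|\Delta|$, which proves the first bound.

Now fix the positions $p$ and average over all solutions with these positions. Each customer edge then has value at most $1/M$, so
$$\sum_{i,l}f_{il}p_{il}\ge-f_0-\frac1M\sum_e|f_e|\ge-Cf_0.$$
By integrality of the transportation polytope, this holds for every $p\ge0$ satisfying the first two equations of (8). Let $w$ be the array $(\operatorname{sign}f_{il})$ centered to have zero row and column sums. Then $|w_{il}|\le4$, and taking $p_{il}=(1-w_{il}/4)/Q$ gives $\sum|f_{il}|\le4QCf_0$.

Finally, if $f$ vanishes at all oriented solutions, then $f_0=0$, so its normal form is zero. □

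**Proof of Lemma 4.** Throughout, $C$ denotes constants that depend only on $Q$ and $g$.

(A) *A template of routes.* For each $u\in(\mathbb Z/Q\mathbb Z)^g$, create a *site* with $g$ *slots* $(u,1),\dots,(u,g)$. Give slot $(u,j)$ the position in $\{1,\dots,Q\}$ congruent to $j+u_1+\dots+u_g$. The $Q$ slots $(u,j)$ obtained by varying only $u_j$ have distinct positions and form a route in that order. Each site has $g/Q$ slots in each position and meets $g$ different routes. Two sites share at most one route.

Let $w_l$ be proportional to $\sin(\pi l/(Q+1))$, with $w_l>0$ and $\sum_{l=1}^Qw_l^2=1$. Then
$$\sum_{l<Q}w_lw_{l+1}=\cos(\pi/(Q+1)).$$
Put $a_l=Qw_l^2/g\le1/4$, and write $a_\nu=a_l$ for a slot $\nu$ in position $l$. These weights sum to 1 at every site.

Take orthonormal vectors $\mathbf e_0$ and $\mathbf e_R$, one for each route $R$ of the template. For a slot $\nu$ at site $u$ on route $R(\nu)$, define
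$$\alpha_u=\sum_{\nu'\text{ at }u}\sqrt{a_{\nu'}}\,\mathbf e_{R(\nu')},\qquad v_\nu=\sqrt{a_\nu}\,\mathbf e_{R(\nu)}+a_\nu(\mathbf e_0-\alpha_u).$$
Direct calculation shows that the vectors $v_\nu$ at one site are orthogonal, have squared lengths $a_\nu$, and sum to $\mathbf e_0$. For consecutive slots $\nu,\nu'$ of a route, at sites $u,u'$,
$$\begin{aligned}\langle v_\nu,v_{\nu'}\rangle&=\sqrt{a_\nu a_{\nu'}}\,(1-a_\nu-a_{\nu'})+a_\nu a_{\nu'}(1+\langle\alpha_u,\alpha_{u'}\rangle)\\&\ge(1-2Q/g)\sqrt{a_\nu a_{\nu'}}.\end{aligned}$$

Let $a$ and $b$ be the averages of $a_\nu$ and $\langle v_\nu,v_{\nu'}\rangle$ over all pairs of consecutive slots, taken in both orders. Then
$$2(Q-1)a=\frac{2Q}g-a_1-a_Q,\qquad(Q-1)b\ge\frac Qg\Big(1-\frac{2Q}g\Big)\cos\frac\pi{Q+1}. \tag{12}$$
Moreover, $0<b<a\le1/4$. Indeed, $2(a-b)$ is the average of $\|v_\nu-v_{\nu'}\|^2$, and these two vectors differ on the other routes through $u$.

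For consecutive slots $\nu,\nu'$, define a distribution $\kappa$ for choosing one slot at $u$ and one at $u'$. It chooses both $\nu$ and $\nu'$ with probability $b$, only $\nu$ or only $\nu'$ with probability $a-b$ each, and neither with probability $1-2a+b$. It is uniform within each of these four cases, so it has full support.

(B) *A linear map.* Consider real functions of a choice $t=(t_u)$ of one slot per site. We define a linear map $J$ from these functions to a Euclidean space.

For an additive function $f=\sum_uf_u(t_u)$, put
$$Jf=\sum_u\sum_{\nu\text{ at }u}f_u(\nu)v_\nu.$$
This is well defined because the constant 1 maps to $\mathbf e_0$ at every site.

For a function $f(t_u,t_{u'})$ of two sites that contain consecutive slots, write $f=f^{\rm add}+f^{\rm rem}$. Here $f^{\rm add}$ is the orthogonal projection in $L^2(\kappa)$ onto the additive functions of these two sites. Put $Jf=Jf^{\rm add}+f^{\rm rem}$, where $f^{\rm rem}$ is placed in a new orthogonal copy of $L^2(\kappa)$ reserved for this pair.

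The additive functions and the remainder spaces of distinct pairs form a direct sum, since a nonzero remainder has a nonzero mixed difference only in its own pair of sites. Extend $J$ linearly to all functions in any way. The map $J$ does not depend on $n$.

(C) *Random solutions and the points $z^S$.* Take $N/Q^g$ copies of the template. Assign the groups to the sites by a uniformly random bijection. Independently, assign the customers of each group to its slots by a uniformly random bijection. This gives a random oriented solution $\sigma$. The tensor product of the maps $J$ over the copies is a linear map $J_\sigma$ on $L^2(\Omega)$.

Let $h$ range over the following 0–1 functions of $\sigma$: the constant 1, the $p_{il}$, and the $\xi_{ii'}$ with $i,i'$ in different groups. Let $\mathcal K_h$ be the set of zero, one, or two groups involved. We have
$$\mathbb Ep_{il}=\frac1Q,\qquad\mathbb E\xi_{ii'}=\omega:=\frac{2(Q-1)}{Q(n-g)}.$$

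Define a distribution $\mu_h$ for choosing one customer from each group of $\mathcal K_h$:

- for $h=1$, it is trivial;
- for $h=p_{il}$, it gives mass $a_l$ to $i$ and is uniform on the rest of the group;
- for $h=\xi_{ii'}$, it is $\kappa$ with $i,i'$ in place of $\nu,\nu'$.

For functions $f,f'$ that depend only on the groups in $\mathcal K_h$, we claim that
$$\mathbb E\big[\langle J_\sigma f,J_\sigma f'\rangle\mid h=1\big]=\mathbb E_{\mu_h}[ff']. \tag{13}$$
For $h=1$ this is immediate. For $h=p_{il}$ it follows from the orthogonality of the vectors at one site.

For $h=\xi_{ii'}$, the slots of $i$ and $i'$ form a uniformly random ordered pair of consecutive slots. The decomposition $f=f^{\rm add}+f^{\rm rem}$ is the same for every such placement, and the remainders contribute equally to both sides of (13). It thus suffices to treat indicators of single customers. For two indicators in the same group, orthogonality gives the marginal of $\mu_h$.

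For indicators in different groups, the expected inner products form a $g\times g$ array. This array is invariant under permutations fixing $i$ and $i'$, and its $(i,i')$ entry is $b$. Its row and column sums are the marginals of $\mu_h$, because the vectors at each site sum to $\mathbf e_0$. These properties determine the array, so it equals $\mu_h$. This proves (13).

Define coordinate $h$ of $z^S$ as
$$z^S_h=\mathbb E[h]\;g^{|\mathcal K_h|}\,\mu_h(S),$$
where $\mu_h$ is evaluated at the choices that $S$ makes in $\mathcal K_h$. Edges inside a group get value zero. For $i\in S$, this gives
$$p^S_{il}=\frac{ga_l}Q,\qquad\sum_{i'\in V'\setminus\{i\}}\xi^S_{ii'}=\frac{2(Q-1)ga}Q.$$
For $i\notin S$, replace $a_l$ and $a$ by $(1-a_l)/(g-1)$ and $(1-a)/(g-1)$. Equations (8) now follow from $\sum_la_l=Q/g$ and (12). The rest of (a) is immediate. By (8) and (12),
$$\xi^S(\delta(S))=2N-N(N-1)\omega g^2b=2N\Big(1-\frac{(Q-1)gb}Q\Big)\le\Big(\lambda_Q+\frac{4Q}g\Big)N,$$
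which is (b).

(D) *Approximation on functions of low degree.* Define an operator $X_h$ on $L^2(\Omega)$ by
$$\langle f,X_hf'\rangle=\mathbb E\big[h(\sigma)\langle J_\sigma f,J_\sigma f'\rangle\big].$$
For a set $G$ of groups, let $V_G$ be the tensor product of their spaces of mean-zero functions. The spaces $V_G$ are orthogonal, and those with $|G|\le D$ span the functions of degree at most $D$.

The operator $X_h$ commutes with permutations within each group outside $\mathcal K_h$. For $G$ disjoint from $\mathcal K_h$, the spaces $V_G$ are pairwise nonisomorphic, absolutely irreducible representations of this product of symmetric groups. By Schur's lemma, $X_h$ is block diagonal with blocks $X_{h,G}\otimes I_{V_G}$, where $X_{h,G}$ acts on functions of the groups in $\mathcal K_h$.

To estimate a block with $|G|\le D$, take unit functions $f,f'$ of the groups in $\mathcal K_h$. Multiply both by the same product of unit mean-zero functions, one for each group of $G$. Condition on $h=1$, and place the groups of $G$ one at a time. Let $Z$ count those landing in a copy that already contains a group of $\mathcal K_h$ or an earlier group of $G$. Each does so with conditional probability at most $CD/n$.

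The inner product under $J_\sigma$ is a product over the copies, and the factors are independent once the sites are assigned.

- A copy containing none of these groups contributes 1.
- A copy containing just one group of $G$, and none of $\mathcal K_h$, contributes a factor of mean 1, because the weights at a site sum to 1.
- There are at most $Z+1$ other copies, and each contributes at most $C$ in absolute value.

The event $Z=0$ is independent of the placement of $\mathcal K_h$ within its copy. Given $Z=0$, the mean is therefore exactly (13). Taking $C\ge2$, the overall mean differs from (13) by at most
$$C\,\mathbb E[C^Z-1]\le C\big((1+CD/n)^D-1\big)\le CD^2/n.$$
Consequently, as bilinear forms on functions of degree at most $D$,
$$X_h=(\text{multiplication by }z_h^S)+\mathbb E[h]\,R_h,\qquad\|R_h\|\le CD^2/n. \tag{14}$$

For edges we need one more property. Let $\Pi_e$ be the projection onto the sum of those $V_G$ for which $G$ meets the two groups of $e$. If $G$ avoids these groups, the compression of $R_e$ to $V_G$ is a scalar. By symmetry this scalar depends only on $|G|$; call it $\eta(|G|)$. Let $H$ multiply every $V_G$ with $|G|\le D$ by $\eta(|G|)$. The block structure gives
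$$\|H\|\le CD^2/n,\qquad(I-\Pi_e)(R_e-H)(I-\Pi_e)=0. \tag{15}$$
At most $Dgn$ edges meet any given $D$ groups. Hence, for $\psi$ of degree at most $D$,
$$\sum_e\|\Pi_e\psi\|^2\le Dgn\|\psi\|^2, \tag{16}$$
where $\|\psi\|^2=\mathbb E_S\|\psi(S)\|^2$.

(E) *Proof of (c).* Put each entry of $A$ in normal form, so that
$$A(z)=I+\sum_eA_e\xi_e+\sum_{i,l}A_{il}p_{il}$$
on the space (8). Apply Lemma 3 to $v^\top A(z)v$ for unit vectors $v$. For all coefficients $\epsilon$ in $[-1,1]$, this gives
$$\Big\|\sum_e\epsilon_eA_e\Big\|\le Cn,\qquad\Big\|\sum_{i,l}\epsilon_{il}A_{il}\Big\|\le C. \tag{17}$$
Squaring and averaging over independent random signs yields
$$\sum_eA_e^2\preceq Cn^2I,\qquad\sum_{i,l}A_{il}^2\preceq CI. \tag{18}$$

Write $A_1=I$. Since $A(\sigma)\succeq0$ for every $\sigma$, (14) gives
$$\begin{aligned}0&\le\mathbb E\big\langle(J_\sigma\otimes I)\psi,\ (J_\sigma\otimes A(\sigma))\psi\big\rangle=\sum_h\langle\psi,(X_h\otimes A_h)\psi\rangle\\&=\mathbb E_S\big[\psi^\top A(z^S)\psi\big]+\sum_h\mathbb E[h]\,\langle\psi,(R_h\otimes A_h)\psi\rangle.\end{aligned}$$
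We bound the last sum for $\|\psi\|=1$.

The constant term is at most $CD^2/n$. By (14), (18), and the Cauchy–Schwarz inequality, the $nQ$ position terms total at most $CD^2/\sqrt n$.

In the edge terms, write $R_e=H+(R_e-H)$. By (15) and (17), the part containing $H$ is at most $\omega\|H\|\cdot Cn\le CD^2/n$. By (15),
$$\big|\langle\psi,((R_e-H)\otimes A_e)\psi\rangle\big|\le2\|R_e-H\|\,\|\Pi_e\psi\|\,\|A_e\psi\|.$$
By (16), (18), and the Cauchy–Schwarz inequality, these terms contribute at most
$$\omega\cdot\frac{CD^2}n\cdot\sqrt{Dgn}\cdot Cn\ \le\ CD^{5/2}n^{-1/2}.$$
This proves (c). □

**Proof of Theorem 3.** Choose a multiple $g\ge4Q$ of $Q$ and $\theta\in(0,1)$ such that $2Q^2/g+Q\theta\le\varepsilon$. If $c$ is small, the hypothesis forces $n$ to be large. By fixing the variables of a bounded number of complete routes, we may assume that $gQ^g$ divides $n$.

Substitute $y=Y(p)$ in the formulation. By Lemma 3, its equations hold on the whole space (8), and $A(z)$ annihilates the kernel of $A(\bar z)$ there. Restrict to the orthogonal complement of this kernel and apply a congruence, so that $A(\bar z)=I$. If the complement is zero, every point of (8) is feasible and the next step is unnecessary.

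We claim that $A(z^S)\succeq-\theta I$ for some $S\in\Omega$. Suppose not. By (17) and Lemma 4(a), there is a constant $B\ge1$ with $\|A(z^S)\|\le B$ for all $S$. Choose a positive integer $d=O(\log(2m))$ such that
$$\frac\theta2(B+\theta)^{2d}>2Bm\,(B+\theta/2)^{2d}. \tag{19}$$
The columns of $(BI-A(z^S))^d$ have degree at most $D=2d$. For small $c$, we have $D\le\sqrt n$ and $CD^{5/2}n^{-1/2}\le\theta/2$. Summing Lemma 4(c) over the columns gives
$$\mathbb E_S\operatorname{tr}\Big[\big(BI-A(z^S)\big)^{2d}\Big(A(z^S)+\frac\theta2I\Big)\Big]\ge0.$$
For each $S$, however, an eigenvalue below $-\theta$ contributes at most $-\frac\theta2(B+\theta)^{2d}$ to the trace. Every other eigenvalue contributes at most $2B(B+\theta/2)^{2d}$. By (19), each trace is negative. This contradiction proves the claim.

For this set $S$, the point $(z^S+\theta\bar z)/(1+\theta)$ satisfies the formulation. The cut value of $\bar z$ on $S$ is at most $2|S|$. By Lemma 4(b), the edge vector $\xi$ of the point therefore satisfies
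$$\xi(\delta(S))\le(\lambda_Q+4Q/g+2\theta)|S|\le(\gamma_Q+\varepsilon)\frac{2|S|}Q.$$
Finally, $Q$ divides $|S|=N$. On the two-location instance defined by $S$, the optimum is thus $2|S|/Q$, and by (1) so is the bound of $TC$. □
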